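# Mixtures with two independent coordinates and comparably smooth components: Identification for almost all locations and optimal estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** A finite mixture with two independent coordinates in each component is in general not nonparametrically identified. We show that for comparably smooth components the ambiguity disappears once, for each choice of shapes, a null set of locations is excluded. We give explicit tail conditions on the characteristic functions, called general position, which any $K$ distributions with finite means satisfy after almost every choice of $K$ shifts. Among representations that satisfy the usual rank condition, one which is comparably smooth and in general position is the only one in general position. The number $K$ is unknown, and no tail dominance, anchor region, symmetry or common shape is required. For ordinary smooth components it suffices that the orders differ by at most $\delta\le 1/2$, and for orders above $1/2$ this bound is sharp. If moreover $\delta<1/2$ and the densities have a polynomial envelope, an eigenvector estimator for given $K$ adapts to the orders and attains the rate $n^{-(1-2\delta)/(4\bar\alpha)}$, where $\bar\alpha$ is the largest order. This rate is minimax when the risk is maximized over shapes and averaged over locations.

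**Keywords and phrases:** Characteristic function, conditional mixture, generic identifiability, minimax rate, nonparametric estimation.

## 1. Introduction

Mixture models attribute the dependence between measurements to an unobserved class. When the class distributions are left unspecified, the first question is how many measurements are needed to recover them. For two classes, Hall and Zhou (2003, HZ below) showed that three conditionally independent measurements suffice under a mild condition, whereas two in general leave a two-parameter family of solutions.

We consider two measurements and any number of classes,
$$\mathrm P(Y\le y,\,Z\in B)=\sum_{j=1}^K\pi_jF_j(y)H_j(B),\tag{1.1}$$
where $Y$ is real and $Z$ takes values in an arbitrary measurable space. Hohmann and Holzmann (2013, HH below) treated the HZ-model as a conditional mixture: given $Z$, the law of $Y$ is a mixture of the $F_j$ in which only the weights vary. For $K=2$ they singled out one solution by requiring
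$$F_2(y)/F_1(y)\to0\quad(y\to-\infty),\qquad \varphi_1(t)/\varphi_2(t)\to0\quad(t\to\infty),\tag{1.2}$$
where $\varphi_j$ is the characteristic function of $F_j$. The second condition shows that high frequencies carry identifying information.

In this paper we show that the quotient $\varphi_1/\varphi_2$ need not converge at all. Shifting the components by $\mu_1,\mu_2$ multiplies it by $e^{i(\mu_1-\mu_2)t}$. Whatever the shapes, for almost all shifts this decouples the phases of the components at high frequencies. Linear combinations of comparably smooth components, in contrast, remain coupled. This leads to three results.

1. Any $K$ distributions with finite means are in *general position* after almost every shift. Under a rank condition, a comparably smooth representation in general position is the only representation in general position (Theorem 3).
2. For ordinary smooth components of orders above $1/2$, identification for almost all locations is possible if and only if the orders differ by at most $1/2$ (Theorems 3 and 6).
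3. Strictly below this threshold, and under an envelope condition, we find the minimax rate for the location-averaged risk and attain it adaptively (Theorems 5 and 6).

The other solutions found by HZ still exist. Under our conditions they are all finely tuned: their locations lie in a null set determined by their own shapes.

We briefly describe earlier work. With three coordinates, Allman, Matias and Rhodes (2009) obtain identification for every $K$. With two, Henry, Kitamura and Salanié (2014) characterize the identified set within a space of dimension $K(K-1)$. Point identification has been obtained from tail dominance (HH; Jochmans, Henry and Salanié, 2017), from irreducibility or anchor regions (Katz-Samuels, Blanchard and Scott, 2019; Fan, Ke and Shi, 2026), and from further independence within a multivariate $Y$ (Kanamori, Hirose and Yamamoto, 2026). Gassiat and Rousseau (2016) treat translates of a single unknown distribution. In that narrower model they cover all distinct locations and obtain the parametric rate.

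Our method borrows from several sources. Diagonalizing two second-order matrices is classical in blind source separation (Tong et al., 1991), as is restricting dependent sources to a frequency band (Zhang and Chan, 2006). Besserve et al. (2018) propose genericity under a group action as a principle for choosing among generative models. One compactness argument below is due to Furstenberg (1976).

Section 2 deals with identification and Section 3 with estimation. Section 4 defines general position and contains the results on quotients of characteristic functions on which both rest. All proofs are in the appendix.

## 2. Conditional mixtures with $K$ components

Throughout, $K\ge2$ and distributions on $\mathbb R$ have finite means, so that their characteristic functions are continuously differentiable. We write $F=(F_1,\dots,F_K)^\top$ and $\varphi=(\varphi_1,\dots,\varphi_K)^\top$. For a tuple $G$ of shapes and $\mu\in\mathbb R^K$, let $G^\mu$ be the tuple with entries $G_j(\cdot-\mu_j)$. The numbers $1,2,4,\dots$ are called dyadic.

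### 2.1. Examples and model reduction

We impose the usual rank condition.

**A1.** All $\pi_j$ are positive, $F_1,\dots,F_K$ are linearly independent, and so are $H_1,\dots,H_K$.

Under A1 the functions $\mathrm P(Y\le\cdot\,,Z\in B)$ span the same space as the $F_j$. Any other representation satisfying A1 therefore has the same $K$, and components
$$F^*=AF,\tag{2.1}$$
where $A$ is real and invertible with row sums one. If every row of $A$ has a single nonzero entry, then $A$ is a permutation matrix. By linear independence of the $F_j$, the two representations then agree up to labelling.

Call a distribution with characteristic function $\psi$ *ordinary smooth of order* $\alpha>0$, with constant $L$, if for dyadic $T$
$$\int_T^{2T}(|\psi|+|\psi'|)^4\le L\,T^{1-4\alpha}\quad(T\ge1),\qquad \int_T^{2T}|\psi|^2\ge L^{-1}T^{1-2\alpha}\quad(T\ge L).\tag{2.2}$$
This is an averaged form of the condition familiar from deconvolution. A set $U\subset(0,\infty)$ has upper density $\limsup_T|U\cap[0,T]|/T$. Put $q_{jk}=\varphi_j/\varphi_k$. We call $F$ *comparably smooth* if one of the following holds.

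**S1.** For some $L$, the set of $t$ at which no $\varphi_j$ vanishes and $|q_{jk}|+|q_{jk}'|\le L$ for all $j,k$ has positive upper density.

**S2.** Each $F_j$ is ordinary smooth of some order $\alpha_j$, and $\delta:=\max_j\alpha_j-\min_j\alpha_j\le1/2$.

Both conditions are invariant under shifts of the components.

**Example 1** (Unknown kernel). Let $F_j=G_0*Q_j$, where the characteristic function of $G_0$ vanishes only on a null set and each $Q_j$ has at least one atom. Then S1 holds. Indeed, $G_0$ cancels from the quotients. The transforms of the discrete parts of the $Q_j$ are almost periodic and positive at zero, so they are simultaneously bounded away from zero on a set of positive lower density. The transforms of the continuous parts tend to zero in density by Wiener's theorem, and all derivatives are bounded.

This covers arbitrary countable location mixtures of an unknown kernel, however smooth. Likewise, S1 is preserved when $Y$ is observed with unknown independent noise whose characteristic function vanishes only on a null set. $\square$

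**Example 2** (Ordinary smooth components). The gamma distribution with shape $\alpha$ has order $\alpha$. A compactly supported, piecewise smooth density whose first discontinuous derivative is the $r$-th has order $r+1$. Lemma 11 gives examples that are rough throughout their support.

For a case without any dominance, let $G_j$ be an equal mixture of a $t_3$-distribution and a Laplace distribution with scale $\sigma_j$. Every $G^\mu$ satisfies S2. All its density ratios are bounded away from zero and infinity, so tail dominance, irreducibility and anchor conditions all fail. $\square$

### 2.2. Identification

We say that $F$ is in *general position* if it satisfies conditions G1–G3 of Section 4. These concern only the behaviour of $\varphi(t)$ as $t\to\infty$.

**Theorem 3.**

*(a) For every tuple $G$, the tuple $G^\mu$ is in general position for Lebesgue almost all $\mu\in\mathbb R^K$.*

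*(b) Let (1.1) satisfy A1, with $F$ comparably smooth and in general position. Then every representation of the same law which satisfies A1 and has $F^*$ in general position coincides with (1.1) up to labelling.*

No smoothness is assumed of $F^*$. The linear independence of the $F_j$ in (b) is automatic, by Propositions 7 and 9. Thus, for any comparably smooth shapes, a single null set of locations serves for all positive weights and all linearly independent $H_j$.

Normal components with different variances satisfy (1.2) but are not comparably smooth, so Theorem 3 complements the result of HH. For two components with bounded support the relation is particularly simple.

**Corollary 4.** *Let $K=2$, let A1 hold, and let $F$ be in general position with bounded supports. Then one of $F_1,F_2$ is a component of every representation in general position that satisfies A1. Both are, unless $\min(|q_{12}|,|q_{21}|)\to0$ in density.*

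## 3. Estimation

Let $(Y_1,Z_1),\dots,(Y_n,Z_n)$ be i.i.d. from (1.1). In this section $K$ is given, together with sets $B_1,\dots,B_K$ such that $B_1$ is the whole range of $Z$ and
$$\Lambda=(H_j(B_i))_{i,j\le K}$$
is invertible. Such sets exist under A1. For $K=2$ this asks only that $H_1(B_2)\ne H_2(B_2)$. Put $b(z)=(\mathbf 1_{B_1}(z),\dots,\mathbf 1_{B_K}(z))^\top$.

### 3.1. Estimating the weights and the component distributions

With the band-pass kernel $k_T(u)=\int_T^{2T}\cos(tu)\,dt$, define
$$M_n(T)=\frac1{n(n-1)}\sum_{k\ne l}k_T(Y_k-Y_l)\,b(Z_k)b(Z_l)^\top,$$
$$N_n(T)=\frac1{n(n-1)}\sum_{k\ne l}Y_k\,k_T(Y_k-Y_l)\,b(Z_k)b(Z_l)^\top.$$
For most locations, pairs from different classes contribute little to the means of these sums. Informally, $Z_k$, $Z_l$ and the position of the pair then act as three conditionally independent measurements.

Let $T_n$ be the largest dyadic $T\le n$ for which the smallest eigenvalue of $M_n(T)$ is at least $T/n$. Let the columns of $\hat\Lambda$ be the eigenvectors of $N_n(T_n)M_n(T_n)^{-1}$, scaled to have first entry one. Finally, set
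$$\hat\pi=\hat\Lambda^{-1}\frac1n\sum_kb(Z_k),\qquad \hat F_j(y)=\frac1{\hat\pi_j}\Big(\hat\Lambda^{-1}\frac1n\sum_kb(Z_k)\mathbf 1_{\{Y_k\le y\}}\Big)_j.$$
Let $\Delta_n$ be the minimum over labellings of
$$|\hat\pi-\pi|+\|\hat\Lambda-\Lambda\|+\max_j\|\hat F_j-F_j\|_\infty,$$
with $\Delta_n=\infty$ if the estimator is undefined.

### 3.2. Rates and lower bounds

Fix orders $\alpha_1,\dots,\alpha_K>1/2$, with maximum $\bar\alpha$ and range $\delta$. Let $\mathcal P_L$ consist of all $(G,\pi,H)$ such that

- $G_j$ is ordinary smooth of order $\alpha_j$ with constant $L$;
- $G_j$ has a density bounded by $L(1+|y|)^{-4}$;
- $\pi_j\ge1/L$ and $\|\Lambda^{-1}\|\le L$.

Write $\mathrm P_\mu$ for the law (1.1) with $F=G^\mu$, and also for its products. Let $\bar{\mathrm P}$ be the joint law of $\mu$ and the sample when $\mu$ is uniform on $[-1,1]^K$. Put
$$r_n=n^{-(1-2\delta)/(4\bar\alpha)}.$$

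**Theorem 5.** *If $\delta<1/2$, then for every $L$,*
$$\lim_{x\to\infty}\limsup_{n\to\infty}\ \sup_{\mathcal P_L}\bar{\mathrm P}(\Delta_n>x\,r_n)=0.$$
*Moreover, for each element of $\mathcal P_L$ and almost every fixed $\mu\in\mathbb R^K$, we have $\Delta_n=O_{\mathrm P_\mu}(r_n\log^3n)$.*

The lower bounds hold already for the largest weight $p=\max_j\pi_j$.

**Theorem 6.** *There are $L$ and $c>0$ for which the following hold.*

*(a) If $\delta<1/2$, then for all large $n$ every estimator $p_n$ satisfies*
$$\sup_{\mathcal P_L}\bar{\mathrm P}(|p_n-p|\ge c\,r_n)\ge1/3.$$

*(b) If $\delta>1/2$, then every measurable function $\Psi$ of the law of $(Y,Z)$ satisfies*
$$\sup_{\mathcal P_L}\bar{\mathrm P}(|\Psi(\mathrm P_\mu)-p|\ge c)\ge1/3.$$

For $\delta\le1/2$, Section 4.2 gives a measurable function of the law that returns $p$ for almost all $\mu$. By (b), the threshold in S2 therefore does not depend on our definition of general position. Beyond it, some further assumption, such as the first condition in (1.2), is unavoidable. We claim no rate at $\delta=1/2$ or under S1 alone.

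## 4. Quotients in the tails

### 4.1. Limit laws of quotients

We replace the limits of quotients studied by HH with limit distributions. Let $\mathcal E$ be the set of pairs $(x,v)\in(\mathbb C^K\setminus\{0\})\times\mathbb C^K$ modulo $(x,v)\sim(cx,cv+c'x)$, where $c\neq0$ and $c'$ are complex. This is the tangent bundle of projective space. It is locally compact, and invertible matrices act on it by $A[x,v]=[Ax,Av]$.

On the open set $\mathcal E^\circ$ where no $x_j$ vanishes, the point $[\varphi(t),\varphi'(t)]$ records exactly the quotients $q_{jk}(t)$ and their derivatives. The function
$$\omega_{jk}[x,v]=\operatorname{Im}(v_j/x_j-v_k/x_k)$$
on $\mathcal E^\circ$ gives the angular velocity of $q_{jk}$. For $h\in C_0(\mathcal E)$ put
$$\nu_T(h)=\frac1T\int_0^Th([\varphi(t),\varphi'(t)])\,dt,$$
with integrand zero where $\varphi(t)=0$. A *tail law* of $F$ is a vague limit point $\nu$ of $\nu_T$ as $T\to\infty$. Let $\nu^\circ$ be its restriction to $\mathcal E^\circ$.

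The bounds in S1 describe compact sets whose interiors exhaust $\mathcal E^\circ$. Hence S1 holds if and only if $\nu^\circ\ne0$ for some tail law. Let $\mathbb T$ be the group of diagonal unitary matrices.

**G1.** Every tail law is invariant under $\mathbb T$.

**G2.** If S1 holds, there is a tail law with $\nu^\circ\ne0$ such that no $\omega_{jk}$, $j\ne k$, is distributed symmetrically about zero under $\nu^\circ$.

**Proposition 7.**

*(a) For every $G$ and almost all $\mu$, the tuple $G^\mu$ satisfies G1 and G2.*

*(b) Let $F$ satisfy S1, G1 and G2. Then the $F_j$ are linearly independent. If $F^*$ in (2.1) satisfies G1, then $A$ is a permutation matrix.*

### 4.2. Quotients of cross-spectral matrices

For a bounded weight $w\ge0$ with bounded support, put
$$M_{jk}(w)=\operatorname{Re}\int\varphi_j\bar\varphi_k\,w,\qquad N_{jk}(w)=\operatorname{Im}\int\varphi_j'\bar\varphi_k\,w,\qquad c_{jk}(w)=\big\|(|\varphi_j|+|\varphi_j'|)\varphi_kw\big\|_2.$$
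Where $M_{jj}>0$, let $\theta_j=N_{jj}/M_{jj}$, and write $\Theta=\operatorname{diag}(\theta_j)$.

**Lemma 8.** *Let $j\ne k$ and $I=[-\ell,\ell]^K$. Compute $M,N,\theta$ from $G^\mu$, and $c_{jk}$ from $G$. With $C$ depending only on $\ell$ and $K$,*
$$\int_I(|M_{jk}|+|N_{jk}|)^2d\mu\le C\,c_{jk}^2,\qquad \big|\{\mu\in I:|\theta_j-\theta_k|<x\}\big|\le Cx,$$
*the latter whenever $\theta_j$ and $\theta_k$ are defined.*

Let $a=\sup\{s:\int_1^\infty t^{2s-1}|\varphi(t)|^2dt<\infty\}$. This number is unchanged by shifts and by (2.1), and under S2 it equals $\min_j\alpha_j$. If $a<\infty$, put
$$w_m(t)=t^{2a}\,\mathbf 1\{1\le t\le2^{2^m}\}.$$

**G3.** If $a<\infty$, then for all large $m$ and all $j\ne k$,
$$|M_{jk}(w_m)|+|N_{jk}(w_m)|\le m\,c_{jk}(w_m),\qquad|\theta_j(w_m)-\theta_k(w_m)|\ge m^{-2},$$
the latter whenever both terms are defined.

**Proposition 9.**

*(a) For every $G$ and almost all $\mu$, the tuple $G^\mu$ satisfies G3.*

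*(b) Let $F$ satisfy S2 and G3. Then the $F_j$ are linearly independent, and*
$$N(w_m)M(w_m)^{-1}=\Theta(w_m)+O(m2^{-m/2}).\tag{4.1}$$
*If $F^*$ in (2.1) satisfies G3, then $A$ is a permutation matrix.*

This makes identification under S2 constructive. The vector
$$\mathrm E[e^{itY}b(Z)]=W\varphi(t),\qquad W=\Lambda\operatorname{diag}(\pi),$$
is observable, and hence so are $a$ and $WNM^{-1}W^{-1}$. We use the following standard consequence of Gershgorin's theorem.

**(P)** If the entries of the real diagonal matrix $\Theta$ are at least $\gamma$ apart, and $R$ is real with $\|R\|/\gamma$ sufficiently small, then $\Theta+R$ has simple real eigenvalues, with eigenvectors $e_j+O(\|R\|/\gamma)$.

By (4.1), G3 and (P), the eigenvectors of $WN(w_m)M(w_m)^{-1}W^{-1}$, scaled to have first entry one, converge to the columns of $\Lambda$. Then $\pi=\Lambda^{-1}\mathrm E\,b(Z)$.

## Appendix A: Proofs

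### A.1. Proofs of Section 4

*Proof of Proposition 7.* (a) Let $\psi$ be the vector of characteristic functions of $G$, let $\gamma(t)=[\psi(t),\psi'(t)]$, and let $\nu_T$ and $\nu_T^\mu$ belong to $G$ and $G^\mu$. Put
$$D_\vartheta=\operatorname{diag}(e^{i\vartheta_j}),\qquad\sigma_\mu[x,v]=[x,v+i\operatorname{diag}(\mu)x].$$
The map $\sigma_\mu$ is a homeomorphism of $\mathcal E$ that commutes with $\mathbb T$. The curve belonging to $G^\mu$ is $\sigma_\mu D_{t\mu}\gamma(t)$.

For bounded measurable $u$, Plancherel's theorem gives
$$\int_{\mathbb R}\Big|\frac1T\int_0^Te^{ist}u(t)\,dt\Big|^2ds\le\frac{2\pi\|u\|_\infty^2}{T}.$$
This is summable along $T=m^2$. Since $u$ is bounded, it follows that
$$\frac1T\int_0^Te^{ist}u(t)\,dt\to0\quad(T\to\infty)\qquad\text{for almost all }s.\tag{A.1}$$

For $h\in C_0(\mathcal E)$, the map $\vartheta\mapsto h\circ D_\vartheta$ is periodic and continuous with values in $C_0(\mathcal E)$. Let $h_{\mathbf k}$, $\mathbf k\in\mathbb Z^K$, be its Fourier coefficients. By Fejér's theorem it is a uniform limit of sums consisting of $h_0$ and finitely many multiples of $e^{i\mathbf k\cdot\vartheta}h_{\mathbf k}$ with $\mathbf k\neq0$.

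Apply (A.1) with $u=h_{\mathbf k}\circ\gamma$ and $s=\mathbf k\cdot\mu$, for all $\mathbf k\ne0$ and all $h$ in a countable dense set. Outside one null set of $\mu$ we obtain
$$\nu_T^\mu(h\circ\sigma_\mu^{-1})-\nu_T(h_0)\to0\qquad\text{for all }h\in C_0(\mathcal E).$$
The tail laws of $G^\mu$ are therefore exactly the images $\sigma_\mu\bar\nu$, where $\bar\nu$ is the $\mathbb T$-average of a tail law $\nu$ of $G$. This proves G1.

If S1 holds, fix such a $\nu$ with $\nu^\circ\neq0$. We have $\omega_{jk}\circ\sigma_\mu=\omega_{jk}+\mu_j-\mu_k$, and a nonzero finite measure on $\mathbb R$ has at most one centre of symmetry. Thus G2 holds after removing finitely many further hyperplanes of values of $\mu$.

(b) Take $\nu$ as in G2. If no $x_j$ vanishes, the orbit $\mathbb Tx$ meets any complex hyperplane through the origin in a Haar null set. By G1, $\nu^\circ$ therefore charges no hyperplane, by which we mean a set $\{[x,v]:\sum_jz_jx_j=0\}$ with $z\ne0$. In particular, the $\varphi_j$ are linearly independent.

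The image $A\nu$ is a tail law of $F^*$. Hence the restriction of $\nu$ to $A^{-1}\mathcal E^\circ$ is invariant under $A^{-1}\mathbb TA$, and it too charges no hyperplane. The complements of $\mathcal E^\circ$ and $A^{-1}\mathcal E^\circ$ are finite unions of hyperplanes, so the two restrictions coincide. Thus the closed group
$$\Gamma=\{g\in GL_K(\mathbb C):|\det g|=1,\ g\nu^\circ=\nu^\circ\}$$
contains both $\mathbb T$ and $A^{-1}\mathbb TA$.

Furstenberg's argument shows that $\Gamma$ is compact. Otherwise there are $g_m\in\Gamma$ with $g_m/\|g_m\|\to g$, where $g$ is nonzero and singular. For $\nu^\circ$-almost every point we have $gx\ne0$, so $g_mx\to gx$ in projective space. By invariance, $\nu^\circ$ is then carried by $\{x\in\operatorname{range}g\}$. This set lies in a hyperplane, a contradiction.

So $\Gamma$ preserves a Hermitian inner product, which is diagonal because $\Gamma\supset\mathbb T$. Rescaling the coordinates changes neither the $\omega_{jk}$ nor the zero pattern of $A$. We may therefore assume that $\Gamma\subset U(K)$.

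Suppose that row $r$ of $A$ has two nonzero entries. Then $X=iA^{-1}e_re_r^\top A$ belongs to the Lie algebra of $\Gamma$ and has an entry $X_{jk}\ne0$ with $j\ne k$. Averaging $2\cos(\vartheta_j-\vartheta_k)D_\vartheta XD_\vartheta^{-1}$ over $\vartheta$ shows that the Lie algebra contains
$$X_0=X_{jk}e_je_k^\top-\bar X_{jk}e_ke_j^\top.$$
The element $\exp\big(\pi X_0/(2|X_{jk}|)\big)$ of $\Gamma$ interchanges coordinates $j$ and $k$, up to factors of modulus one. It preserves $\nu^\circ$ and takes $\omega_{jk}$ to $-\omega_{jk}$, contradicting G2. $\square$

*Proof of Lemma 8.* We have $\varphi_j=e^{i\mu_jt}\psi_j$ and $\varphi_j'=e^{i\mu_jt}(\psi_j'+i\mu_j\psi_j)$. Hence
$$|M_{jk}|+|N_{jk}|\le(1+\ell)\,|I_1(\mu_j-\mu_k)|+|I_2(\mu_j-\mu_k)|,$$
where $I_1$ and $I_2$ are the Fourier transforms of $\psi_j\bar\psi_kw$ and $\psi_j'\bar\psi_kw$. Plancherel's theorem gives the first bound. The second holds because $\theta_j-\mu_j$ does not depend on $\mu$. $\square$

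*Proof of Proposition 9.* (a) On $[-\ell,\ell]^K$, the values of $c_{jk}$ for $G$ and $G^\mu$ differ by a factor of at most $1+\ell$. By Lemma 8 and Chebyshev's inequality, the inequalities in G3 fail at stage $m$ on a set of measure $O(m^{-2})$. Apply the Borel–Cantelli lemma and let $\ell\to\infty$.

(b) Put $\varepsilon_m=m2^{-m/2}$ and
$$s_k=\sum_{0\le r<2^m}2^{r(1-2(\alpha_k-a))}.$$
Since $\delta\le1/2$, we have $s_k\ge2^m$. Summing (2.2) over dyadic blocks, and using the Cauchy–Schwarz inequality and $\alpha_j\ge a$, we get for $w=w_m$ and large $m$
$$M_{kk}\gtrsim s_k,\qquad|N_{kk}|\lesssim s_k,\qquad c_{jk}^2\lesssim s_k.\tag{A.2}$$
So $\Theta$ is bounded, and G3 gives $|M_{jk}|+|N_{jk}|\lesssim\varepsilon_mM_{kk}$ for $j\ne k$. With $D=\operatorname{diag}(M_{kk})$, this reads
$$M=(I+O(\varepsilon_m))D,\qquad N=(\Theta+O(\varepsilon_m))D.$$
Thus $M$ is invertible, the $F_j$ are linearly independent, and (4.1) holds. As $M$ is symmetric, we also have $|M_{jk}|\lesssim\varepsilon_m(M_{jj}M_{kk})^{1/2}$ for $j\neq k$. Hence $M\ge D/2$ for large $m$.

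For $F^*=AF$ we have $M^*=AMA^\top$ and $N^*=ANA^\top$. Put $\alpha_j^*=\min\{\alpha_k:A_{jk}\ne0\}$. Then $\varphi_j^*$ satisfies the upper bound in (2.2) with order $\alpha_j^*$, and $M_{jj}^*\ge\frac12\sum_kA_{jk}^2M_{kk}$. So (A.2), and with it (4.1), holds for $F^*$ too.

Comparing the two versions of (4.1) gives $A\Theta-\Theta^*A=O(\varepsilon_m)$, that is,
$$A_{jk}(\theta_k-\theta_j^*)=O(\varepsilon_m).$$
Two nonzero entries $A_{jk},A_{jl}$ would force $|\theta_k-\theta_l|=O(\varepsilon_m)=o(m^{-2})$, contradicting G3. $\square$

### A.2. Proofs of Section 2

Theorem 3 follows from (2.1) and Propositions 7 and 9. For the corollary we need a bound on logarithmic derivatives.

**Lemma 10.** *If $\psi$ is the characteristic function of a distribution with bounded support, the upper density of $\{|\psi'|>L|\psi|\}$ tends to zero as $L\to\infty$.*

*Proof.* The function $\psi$ is entire, with $\psi(0)=1$ and $|\psi(z)|\le e^{C|z|}$. By Jensen's formula it has $O(T)$ zeros $\rho$ in $|z|\le2T$.

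Landau's lemma (Titchmarsh, 1986, §3.9) states the following. If $f$ is holomorphic and $|f/f(0)|<e^M$ on $|z|\le r$, with $M>1$, then on $|z|\le r/4$ the function $f'/f$ differs by $O(M/r)$ from $\sum_{|\rho|\le r/2}(z-\rho)^{-1}$. Taking $r=4T$ gives
$$\psi'(t)/\psi(t)=\sum_{|\rho|\le2T}(t-\rho)^{-1}+O(1),\qquad0\le t\le T.$$
Split the zeros between the two closed half-planes. Each partial sum is a boundary value of the Cauchy transform of a positive measure of mass $O(T)$, namely a sum of Cauchy distributions and point masses. By Kolmogorov's weak-type inequality, its modulus exceeds $L/3$ on a set of measure $O(T/L)$. $\square$

*Proof of Corollary 4.* If $\min(|q_{12}|,|q_{21}|)$ does not tend to zero in density, Lemma 10 yields S1. Whenever S1 holds, Theorem 3 applies.

Suppose that S1 fails, and let $\nu$ be a tail law. The sets $\{[x,v]:|v|\le L|x|\}$ are compact, so $\nu\ne0$ by Lemma 10. Since $\nu^\circ=0$, the measure $\nu$ charges a coordinate axis, say $x\in\mathbb Ce_1$.

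If $F^*=AF$ satisfies G1, then $A\nu$ is $\mathbb T$-invariant and charges the line $\mathbb CAe_1$. This line must be a coordinate axis. Hence $A_{j1}=0$ for some $j$, which means that $F_j^*=F_2$. $\square$

### A.3. Proofs of Section 3

*Proof of Theorem 5.* Constants depend only on $K$, $L$ and the orders. Put $T_*=n^{1/(2\bar\alpha)}$, so that $r_n=T_*^{\delta-1/2}$. Let $M,N,\Theta$ and $D=\operatorname{diag}(M_{kk})$ belong to the weight $\mathbf 1_{[T,2T]}$.

*Step 1: variances.* The matrices $\tilde M=W^{-1}M_nW^{-\top}$ and $\tilde N=W^{-1}N_nW^{-\top}$ are formed with the bounded vector $\tilde b=W^{-1}b$ in place of $b$. Since $\mathrm E_\mu[e^{itY}\tilde b(Z)]=\varphi(t)$, their means are $M$ and $N$. Their $(j,k)$ entries are U-statistics with kernels
$$h=Y_1^d\,\tilde b_j(Z_1)\tilde b_k(Z_2)\,k_T(Y_1-Y_2),\qquad d\in\{0,1\}.$$
We have
$$\mathrm E_\mu(h\mid Y_1,Z_1)=Y_1^d\,\tilde b_j(Z_1)\operatorname{Re}\int_T^{2T}e^{itY_1}\bar\varphi_k(t)\,dt.$$
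The density of $Y$ is at most $C(1+|y|)^{-4}$. By Plancherel's theorem, this projection has second moment at most $C\int_T^{2T}|\varphi_k|^2$. In the same way, the other projection has second moment at most $C\int_T^{2T}(|\varphi_j|^2+|\varphi_j'|^2)$, and $\mathrm E_\mu h^2\le C\|k_T\|_2^2\le CT$. Hoeffding's decomposition gives
$$\operatorname{Var}_\mu\tilde M_{jk}+\operatorname{Var}_\mu\tilde N_{jk}\le C\big(T^{1-2\min(\alpha_j,\alpha_k)}/n+T/n^2\big).\tag{A.3}$$

*Step 2: a deterministic dyadic $T\asymp T_*$.* For large $n$ we have $M_{kk}\ge T^{1-2\alpha_k}/L$, and $\Theta$ is bounded. Since $1/n\asymp T^{-2\bar\alpha}$, the bound (A.3) is $O(T^{2\delta-1}M_{kk}^2)$. For $j\ne k$, Lemma 8 bounds the $\mu$-average of $M_{jk}^2+N_{jk}^2$ by $CT^{1-2\alpha_j-2\alpha_k}$, which is also $O(T^{2\delta-1}M_{kk}^2)$. Hence, uniformly over $\mathcal P_L$,
$$\tilde M=(I+O_{\bar{\mathrm P}}(r_n))D,\qquad\tilde N=(\Theta+O_{\bar{\mathrm P}}(r_n))D,\tag{A.4}$$
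and therefore
$$N_nM_n^{-1}=W\big(\Theta+O_{\bar{\mathrm P}}(r_n)\big)W^{-1}.$$
By Lemma 8, the reciprocal of the smallest gap between the $\theta_j$ is $O_{\bar{\mathrm P}}(1)$. So (P) shows that the scaled eigenvectors are within $O_{\bar{\mathrm P}}(r_n)$ of the columns of $\Lambda$.

*Step 3: the choice $T_n$.* Let $T$ be the dyadic number in $(c_1T_*/2,c_1T_*]$. By (A.4) and symmetry, $\tilde M\ge D/2$ with probability tending to one. Since $\|W^{-1}\|\le L^2$, the smallest eigenvalue of $M_n(T)$ is then at least $T^{1-2\bar\alpha}/(2L^5)$. This exceeds $T/n$ if $c_1$ is small.

Next let $T\ge c_2T_*$, and choose $k$ with $\alpha_k=\bar\alpha$. If the smallest eigenvalue of $M_n(T)$ is at least $T/n$, then $\tilde M_{kk}\ge T/(K^2n)$, because $\|W\|\le K$. For large $c_2$, the mean of $\tilde M_{kk}$ is at most half of this, and by (A.3) its variance is at most $CT/n^2$. The event therefore has probability at most $C/T$. The sum over dyadic $T\ge c_2T_*$ tends to zero.

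With probability tending to one, $T_n$ thus takes one of boundedly many values, to each of which Step 2 applies. The empirical means in $\hat\pi$ and $\hat F_j$ have errors $O_{\bar{\mathrm P}}(n^{-1/2})$, uniformly in $y$, and $n^{-1/2}=o(r_n)$. This proves the first claim.

*Step 4: fixed $\mu$.* Constants may now depend on $\mu$. By Lemma 8 and the Borel–Cantelli lemma, for almost every $\mu$, all large $T=2^m$ and $j\neq k$,
$$|M_{jk}|+|N_{jk}|\le Cm\,T^{\delta-1/2}M_{kk},\qquad|\theta_j-\theta_k|\ge m^{-2}.$$
So (A.4) holds under $\mathrm P_\mu$ with error $r_n\log n$, and Step 3 is unchanged. The use of (P) costs a further factor $\log^2n$. $\square$

#### Proof of Theorem 6

Let $\mathcal H$ be the real $L^2$-space of the circle $[-\pi,\pi)$. Let $(f_k)_{k\in\mathbb Z}$ be its trigonometric orthonormal basis, where $f_k$ has frequency $|k|$, and put $J^sf_k=(1+|k|)^sf_k$. A white noise is a formal series $\xi=\sum_k\zeta_kf_k$ with independent standard normal coefficients. For $\alpha>1/2$, the process $J^{-\alpha}\xi$ has continuous paths.

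**Lemma 11.** *Let $g\ne0$ be smooth and supported in $(-3,3)$, and let $\alpha>1/2$ and $\kappa\in\mathbb R$. Almost surely, the Fourier transform of $g\cdot(\kappa+J^{-\alpha}\xi)$ satisfies (2.2) for some finite $L$.*

*Proof.* The transform of $\kappa g$ and its derivative decay rapidly, so we may take $\kappa=0$. For $t>0$ and any $N$, the transform of $gf_k$ and its derivative are $O\big((1+|t-|k||)^{-N}\big)$. By Hölder's inequality, the first integral in (2.2) is therefore at most
$$CT^{-4\alpha}\sum_k\zeta_k^4\,\big(1+\operatorname{dist}(|k|,[T,2T])\big)^{-2}.$$
This is almost surely $O(T^{1-4\alpha})$, by the strong law of large numbers.

The second integral is a nonnegative quadratic form in the $\zeta_k$. For large $T$, the terms with $T\le|k|\le2T$ show that its mean is at least $cT^{1-2\alpha}$. Its largest eigenvalue is $O(T^{-2\alpha})$, because $gJ^{-\alpha}$ maps $\mathcal H$ boundedly into the Sobolev space $H^\alpha(\mathbb R)$. Its variance is at most twice the product of this eigenvalue and the mean. So it falls below half its mean with probability $O(1/T)$, which is summable over dyadic $T$. $\square$

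*Step 1: a prior.* Label the components so that $\alpha_1=\bar\alpha-\delta$ and $\alpha_2=\bar\alpha$. Take $H_1,\dots,H_K$ with $\Lambda$ invertible, and replace each $H_j$ by $\frac12(H_j+K^{-1}\sum_kH_k)$. Then $\Lambda$ remains invertible, and $H_j\le2KH_k$ for all $j,k$.

Choose smooth functions $0\le g_j\le1$ as follows. The function $g_1$ is supported in $(-3,3)$ and equals one on $[-5/2,5/2]$. The functions $g_2=\dots=g_K\neq0$ are supported in $[-1/2,1/2]$. For independent white noises $\xi=(\xi_1,\dots,\xi_K)$, independent of $\mu$, put
$$V_j=g_jJ^{-\alpha_j},\qquad u_j=\kappa g_j+V_j\xi_j,\qquad m_j=\int u_j.$$
Let $G_j$ have density $u_j/m_j$, and let $\pi_j$ be proportional to $m_j$.

Call $\xi$ *good* if, for all $j$, we have $\|J^{-\alpha_j}\xi_j\|_\infty\le\kappa/2$ and $G_j$ is ordinary smooth of order $\alpha_j$ with constant $L$. Put $\eta=1/18$. By Lemma 11 we can choose $\kappa$, and then $L$, so that $\xi$ is good with probability at least $1-\eta$.

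For $0<\varepsilon\le1/(2K)$ we also use a *modified* parameter. In it, $H_2$ is replaced by $(H_2-\varepsilon H_1)/(1-\varepsilon)$, and $m_2$ is replaced by $(1-\varepsilon)m_2$ in the weights. For large $L$, both parameters lie in $\mathcal P_L$ whenever $\xi$ is good. In both, $p=\pi_1$, since $m_1\ge5\kappa/2$ and $m_j\le3\kappa/2$ for $j\ge2$.

*Step 2: a coupling.* Let $\tau$ be translation by $\mu_2-\mu_1$, and put
$$R=J^{\alpha_1}\tau V_2,\qquad\rho=\kappa J^{\alpha_1}\tau g_2.$$
Since $g_1=1$ on the support of $\tau g_2$, we have $V_1R=\tau V_2$ and $V_1\rho=\kappa\tau g_2$. Multiplication by $g_2$ is bounded on Sobolev spaces, so $\|Rh\|\le C\|J^{-\delta}h\|$ and $\|\rho\|\le C$.

For a small constant $c_0$, set
$$T=n^{1/(2\bar\alpha)},\ \ \varepsilon=c_0r_n\quad\text{in case (a)},\qquad T=\infty,\ \ \varepsilon=c_0\quad\text{in case (b)}.$$
Let $\Pi$ be the projection on the frequencies above $T$, and put $S=\varepsilon R\Pi$. In case (a) we have $\|S\|\le C\varepsilon T^{-\delta}\le1$, and in case (b) we have $S=0$. Define
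$$\begin{pmatrix}\xi_1^\circ\\ \xi_2^*\end{pmatrix}=\begin{pmatrix}(I-SS^\top)^{1/2}&S\\-S^\top&(I-S^\top S)^{1/2}\end{pmatrix}\begin{pmatrix}\xi_1\\ \xi_2\end{pmatrix},\qquad\xi_1^*=\xi_1^\circ+\varepsilon\big(R(I-\Pi)\xi_2^*+\rho\big),$$
and $\xi_j^*=\xi_j$ for $j\ge3$.

The block matrix is orthogonal. Given $\mu$, therefore, $\xi_1^\circ$ and $\xi_2^*$ are independent white noises. By the Cameron–Martin formula, the Kullback–Leibler divergence of the law of $\xi^*$ from that of $\xi$, given $\mu$, is
$$\frac{\varepsilon^2}2\big(\|R(I-\Pi)\|_{HS}^2+\|\rho\|^2\big)\le C\varepsilon^2\sum_{|k|\le T}(1+|k|)^{-2\delta}\le Cc_0^2.$$
For small $c_0$, Pinsker's inequality shows that the laws of $(\mu,\xi^*)$ and $(\mu,\xi)$ are within $\eta$ in total variation.

*Step 3: the two mixtures are close.* Form $u_j^*$ from $\xi^*$. Since $(I-\Pi)\xi_2^*=(I-\Pi)\xi_2$, we have
$$u_1^*=u_1+\varepsilon\tau u_2+d_1,\qquad u_2^*=u_2+d_2.$$
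Here, writing $\sqrt{1-x}-1=-x\chi(x)$ with $0<\chi\le1$,
$$d_1=-\varepsilon\tau V_2S^\top\chi(SS^\top)\xi_1,\qquad d_2=-V_2S^\top\big(\xi_1+S\chi(S^\top S)\xi_2\big).$$
Put $d=\|d_1\|_2+\|d_2\|_2$. In case (b), $d=0$. In case (a), $S^\top=\Pi S^\top$ gives
$$\mathrm E\,d^2\le C\|V_2\Pi\|_{HS}^2\|S\|^2\le CT^{1-2\bar\alpha}\varepsilon^2T^{-2\delta}=Cc_0^2/n.\tag{A.5}$$

Suppose that $\xi$ and $\xi^*$ are both good. Compare the original parameter for $\xi$ with the modified parameter for $\xi^*$. The first law is proportional to $Q=\sum_ju_j(y-\mu_j)\,dy\,H_j(dz)$, and the second to a measure $Q^*$ with
$$Q^*-Q=d_1(y-\mu_1)\,dy\,H_1(dz)+d_2(y-\mu_2)\,dy\,(H_2-\varepsilon H_1)(dz).$$
This difference is supported in $|y-\mu_2|\le1/2$, where $Q\ge(\kappa/2)\,dy\,H_1(dz)$. Since $H_2\le2KH_1$, the Hellinger distance between the normalized laws is at most $Cd$.

In case (a), the two samples can thus be coupled so that they differ with conditional probability at most $C\sqrt n\,d$. By (A.5), the mean of this bound is at most $\eta$ for small $c_0$. In case (b), the two laws are equal. On the other hand, the largest weights satisfy
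$$p^*-p=\frac{\varepsilon m_2}{\sum_jm_j}+O(d)\ge3c_1\varepsilon-Cd$$
for some $c_1>0$. Since $n^{-1/2}=o(r_n)$, the event $Cd>c_1\varepsilon$ has probability at most $\eta$ for large $n$ in case (a). It is empty in case (b).

*Step 4: conclusion.* With probability at least $1-5\eta$, both $\xi$ and $\xi^*$ are good, the two samples agree (in case (b), the two laws agree), and $p^*-p\ge2c_1\varepsilon$. Any procedure then errs by at least $c_1\varepsilon$ for one of the two parameters.

Let $\beta$ be the supremum over $\mathcal P_L$ of the $\bar{\mathrm P}$-probability of such an error. As $\xi$ is independent of $\mu$, the probability that $\xi$ is good and the first error occurs is at most $\beta$. By Step 2, the probability that $\xi^*$ is good and the second error occurs is at most $\beta+\eta$. Hence $2\beta\ge1-6\eta=2/3$, which proves both claims with $c=c_0c_1$. $\square$
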